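# Decentralized Kernel Ridge Regression with Nearly Linear Communication for Rough Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-dependent features were brought into decentralized kernel ridge regression (KRR) to save communication on heterogeneous data. We show how much can be saved for rough radial kernels, including the Laplace kernel and the Matérn kernels of smoothness $\nu\le1$. On any connected network with shared randomness, and for any placement of bounded data, the nodes can reproduce the centralized fitted values to a fixed relative accuracy with $\tilde O(d_\lambda)$ bits per link. Here $d_\lambda$ is the effective dimension, and the number of rounds is unrestricted. The bound is independent of the input dimension and is optimal in the worst case up to logarithms. It fails for every Matérn kernel with $\nu>1$ and for the Gaussian kernel. The main tool is a domination of the inverse regularized kernel matrix by a sparse graph Laplacian. For the same rough kernels, this also solves KRR on $N$ points to high precision in $\tilde O(N^2)$ expected arithmetic operations, given the distances and the kernel matrix.

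## I. Introduction

Let $k$ be a positive definite kernel on $\mathbb R^d$, with Hilbert space $\mathcal H_k$ and feature map $\phi$. From data $\{(x_i,y_i)\}_{i=1}^N$, KRR computes the minimizer $f_\lambda$ of
$$
\mathcal L(f)=\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H_k}^2 .
$$
With $K$ the kernel matrix and $\sigma^2=N\lambda$, the size of this problem is measured by the effective dimension $d_\lambda=\operatorname{Tr}K(K+\sigma^2I)^{-1}$.

In decentralized KRR the data are spread over a network. Random features (RFs) [2] turn the problem into consensus on a coefficient vector [3], [4]. Yang et al. [1] let each node select its own data-dependent features and align decision functions instead. They prove that their objective decreases and report communication savings on non-IID data. This leaves open how many bits are needed to do as well as pooling the data.

The natural target is about $d_\lambda$ bits, since about $d_\lambda$ suitable features describe the solution [5]. Finding their coefficients is the costly part. For arbitrary data, each approach we know loses a polynomial factor. Exchanging a feature Gram matrix takes about $d_\lambda^2$ numbers, and a quadratic term also appears in refined protocols for least squares [7]. Merging landmark dictionaries [6] takes about $d\cdot d_\lambda$ numbers. Accelerated gradient methods take about $d_\lambda/\sqrt\lambda$.

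We show that whether this loss is necessary depends on the behavior of the kernel at the origin. For the Laplace kernel $e^{-\|x-x'\|_2}$ and Matérn kernels with $\nu\le1$, the contributions are as follows.

- For every $N$ points in every dimension, $(K+\eta I)^{-1}$ is dominated by a sparse grounded graph Laplacian $P$ with $\operatorname{Tr}P(K+\eta I)=\tilde O(N)$. Approximate distances suffice to build $P$ (Theorem 1).
- Given the distances and $K$, KRR can be solved in $\tilde O(N^2)$ expected operations (Corollary 2). The general bound of [8] is $\tilde O(N^2+d_\lambda^{\omega})$, where $\omega$ is the matrix multiplication exponent.
- With shared randomness and unrestricted rounds, $\tilde O(d_\lambda/\varepsilon)$ bits per link give the accuracy (3) below, without any similarity between nodes (Theorem 3).

For $\nu>1$ and for the Gaussian kernel, we prove that two nodes can need $N^{4/3-o(1)}$ bits, although $d_\lambda\le N$ (Theorem 5).

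Sparse approximations of inverse Matérn matrices are well developed in low dimension [9], [10], with costs that grow exponentially in the dimension. We ask only for a one-sided inequality with small trace. This trace plays the role of total stretch in Laplacian solvers [11]. The proof localizes Vybíral's variant of the Schur product theorem [12], and it uses random partitions in the spirit of Lipschitz extension [13]. The clustering and solver routines adapt ideas from [14]–[17].

**Organization and Notations.** Section II develops the algorithm, Section III analyzes it, Section IV gives lower bounds, and Section V concludes. We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\|u\|_A^2=u^\top Au$, and $A\preceq B$ if $B-A$ is positive semidefinite. Constants may depend on the kernel, but never on $d$, the data or the network. The notation $\tilde O$ hides powers of the logarithm $L$ defined below.

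## II. Decentralized KRR with a Data-dependent Graph

### A. Problem Formulation

The data are divided arbitrarily among the $J$ nodes of a connected graph. We assume $\|x_i\|\le\Delta$ with $\Delta\ge1$, $|y_i|\le1$, and $0<\lambda\le1$. The nodes know these parameters and share randomness. Local computation is exact, and we count the bits crossing each link.

We consider the radial kernels
$$
k(x,x')=\int_0^\infty e^{-\|x-x'\|^2/(2s^2)}\,d\mu(s),
$$
where $\mu$ is a probability measure on $(0,\infty)$. Define
$$
w(r)=\mu((0,r]),\qquad v(r)=2\int\big(1-e^{-r^2/(2s^2)}\big)\,d\mu(s),
$$
so that $\|\phi(x)-\phi(x')\|^2=v(\|x-x'\|)$. Throughout, lengths are scaled so that $w(1)\ge1/2$, and we assume $v(r)=O(r^\beta)$ for some $\beta>0$. The function $v$ is increasing, and
$$
v(tr)\le t^2v(r)\quad(t\ge1),\qquad w(r)\le2v(r). \tag{1}
$$

Our bounds depend on the kernel through
$$
\Lambda(\eta)=\sup_{r>0}\frac{v(r)+\eta}{w(r)+\eta}\ \ge1,\qquad 0<\eta\le1. \tag{2}
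$$
It is small when the variation at distance $r$ comes largely from scales below $r$. This is what we mean by a rough kernel.

For the Matérn kernel, $s^2$ is Gamma distributed with shape and rate $\nu$, and $\nu=1/2$ gives the Laplace kernel. For $r\le1$ we have $w(r)\asymp r^{2\nu}$ and $v(r)\asymp\mathbb E\min(1,r^2/s^2)$. This gives the following values.

| Kernel | $v(r)$ for $r\le1$ | $\Lambda(\eta)$ |
|---|---|---|
| Matérn, $\nu<1$ | $\asymp r^{2\nu}$ | $O(1)$ |
| Matérn, $\nu=1$ | $\asymp r^2\log(e/r)$ | $O(\log(e/\eta))$ |
| Matérn, $\nu>1$ | $\asymp r^2$ | $\Omega(\eta^{-(1-1/\nu)})$ |
| Gaussian | $\asymp r^2$ | $\Omega(1/\eta)$ |

Given $\varepsilon,\zeta\in(0,1]$, all nodes should output the same function $\hat f$, satisfying
$$
\frac1N\sum_{i=1}^N\big(\hat f(x_i)-f_\lambda(x_i)\big)^2\le\varepsilon\lambda\|f_\lambda\|_{\mathcal H_k}^2+\zeta. \tag{3}
$$
The numerical tolerance $\zeta$ enters the cost only through $L=\log\frac{3NJ\Delta}{\lambda\varepsilon\zeta}$.

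This accuracy preserves the usual risk bound. If the labels are values of $f^*\in\mathcal H_k$ plus independent centered noise of variance $s_y^2$, then $\mathbb E\,\lambda\|f_\lambda\|^2\le\lambda\|f^*\|^2+s_y^2d_\lambda/N$. The right side is the standard fixed-design bound for KRR itself.

### B. Random Features in Decentralized Settings

From the shared randomness, draw independent centered Gaussian processes $g_1,\dots,g_D$ with covariance $k$. Set
$$
z(x)=D^{-1/2}(g_1(x),\dots,g_D(x))^\top,
$$
and let $Z$ have rows $z(x_i)^\top$. The output is $\hat f=\theta^\top z(\cdot)$, where $\theta$ approximates the solution $\theta^*$ of
$$
G\theta^*=Z^\top y,\qquad G=Z^\top Z+\sigma^2I. \tag{4}
$$

All communication runs along a spanning tree. A *sum* adds one number from every node and returns the total to all nodes. It sends two numbers over each tree link. One residual of (4) costs $D$ sums, so we need a preconditioner that is equally cheap to apply.

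### C. Algorithm Development

**Scales and signatures.** For a parameter $\eta$, let $H$ be the least positive integer with $v(2^{1-H})\le\eta$. Put $h_\ell=2^{\ell-H}$ for $1\le\ell\le H$, and $R=C_0\sqrt L$ for a large constant $C_0$. The protocol uses $\eta=\lambda$, and then $H=O(L)$.

A shared Gaussian projection maps the points to $O(L)$ dimensions. Each image is rounded, with error at most $h_1/2$, to a *signature* of $O(L^2)$ bits. By the Johnson–Lindenstrauss lemma, with probability at least $0.99$ the distances $\varrho$ between signatures satisfy
$$
\tfrac12\|x_i-x_j\|-h_1\le\varrho(i,j)\le2\|x_i-x_j\|+h_1. \tag{5}
$$

**Landmarks.** Initially all points are active. For $\ell=1,\dots,H$, each active point independently becomes a center with probability
$$
p_\ell=\min\{1,(v(h_\ell)+\lambda)/\sigma^2\},
$$
and the centers' signatures are broadcast. Each active point within $\varrho$-distance $3Rh_\ell$ of a new center joins one such center and becomes inactive.

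The cluster sizes and the number of remaining points are computed by sums. Assign the scores
$$
\tau_i=\begin{cases}1/|\mathcal C|+196R^2p_\ell,& i\text{ joined cluster }\mathcal C\text{ at scale }\ell,\\ 4p_H,& i\text{ is still active.}\end{cases} \tag{6}
$$
Let $T=\sum_i\tau_i$ and $D=\lceil C_2LT/\varepsilon\rceil$. Each point independently becomes a landmark with probability $\pi_i=\min(1,C_1L\tau_i)$. Here $C_1$ and then $C_2$ are large constants.

Write $S$ for the set of landmarks, and define
$$
G_S=\sum_{i\in S}\pi_i^{-1}z(x_i)z(x_i)^\top+\sigma^2I,\qquad \Sigma=\sigma^2\operatorname{diag}(\pi_i)_{i\in S}.
$$
Our preconditioner is $G_S$. By the Woodbury identity,
$$
G_S^{-1}=\sigma^{-2}\big(I-Z_S^\top(Z_SZ_S^\top+\Sigma)^{-1}Z_S\big). \tag{7}
$$
The inner matrix is too large to transmit and may be very ill conditioned. The next construction overcomes this.

**The graph.** Consider $n$ points with a pseudometric $\varrho$ satisfying (5). Lemma B below supplies maps $c_\ell:[n]\to[n]$, for $1\le\ell\le H$, such that
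$$
\varrho(i,c_\ell(i))=O(LRh_\ell),\qquad |C_\ell(i)|=O(L), \tag{8}
$$
where $C_\ell(i)=\{c_\ell(j):\varrho(i,j)\le3Rh_\ell\}$.

Add a ground vertex $\bot$, and extend every $f\in\mathbb R^n$ by $f_\bot=0$. Set $C_0(i)=\{i\}$, $c_{H+1}\equiv\bot$ and $C_{H+1}(i)=\{\bot\}$. With $w_0=\eta$ and $w_\ell=w(h_\ell)+\eta$ for $\ell\ge1$, define
$$
E_\ell(f)=\frac1{w_\ell}\sum_{i=1}^n\sum_{a\in C_\ell(i)}\sum_{b\in C_{\ell+1}(i)}(f_a-f_b)^2,\qquad
f^\top Pf=8(H+1)\sum_{\ell=0}^HE_\ell(f). \tag{9}
$$

Every node builds the same $P$ from the landmark signatures, with $\eta=\lambda$. Put
$$
B=\tfrac12(P^{-1}+\Sigma-\lambda I),\qquad V=B^{-1/2}\,[\,Z_S\ \ \Sigma^{1/2}\,]. \tag{10}
$$
Then $(Z_SZ_S^\top+\Sigma)^{-1}=B^{-1/2}(VV^\top)^{-1}B^{-1/2}$. Since $B$ and $\Sigma$ are public, we have $V=\sum_jV_j$ with $V_j$ known to node $j$. Lemma D solves systems in $VV^\top$ without assembling $V$.

> **Algorithm 1. Decentralized KRR with a data-dependent graph**
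>
> 1. Compute the signatures locally, and compute the scores (6) jointly.
> 2. Sample the landmarks. Broadcast their signatures and cluster labels.
> 3. At every node, construct $P$, $B$, the local features and $V_j$.
> 4. Starting from $\theta=0$, repeat $O(L)$ times the update $\theta\leftarrow\theta+\frac12G_S^{-1}(Z^\top y-G\theta)$. Apply $G_S^{-1}$ through (7), (10) and Lemma D.
> 5. Output $\hat f=\theta^\top z(\cdot)$.

Steps 1 and 2 broadcast $\tilde O(T)$ signatures. Step 4 uses $\tilde O(D+\|V\|_F^2)$ sums. The analysis must therefore bound $T$ and $\|V\|_F^2$ in terms of $d_\lambda$.

## III. Convergence and Cost Analysis

### A. The Graph Inequality

**Theorem 1.** *Let $k$ be as in Section II-A. Take any $n$ points in any dimension, $0<\eta\le1$, $L\ge\log(3n/\eta)$, and $A=K+\eta I$. For every pseudometric satisfying (5), the matrix $P$ in (9) obeys*
$$
A^{-1}\preceq P,\qquad \operatorname{Tr}(PA)=O\big(n\,\Lambda(\eta)L^7\big).
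$$
*Moreover, $P=\sum_eb_eb_e^\top$ for $O(nL^3)$ vectors $b_e$, each with at most two nonzero entries.*

Thus all eigenvalues of $PA$ are at least one, and for rough kernels their average is polylogarithmic. A few eigenvalues may be large, but the costs of our solvers depend only on their sum.

The proof uses two lemmas. The first shows that smoothed partitions of unity have small kernel norm, with no dependence on the dimension. Below, $g$ and $g'$ are independent standard Gaussian vectors.

**Lemma A.** *Let $M_e:\mathbb R^d\to[0,1]$ be finitely many measurable functions with $\sum_eM_e=1$. For $h>0$, put $\psi_e(i)=\mathbb E M_e(x_i+hg)$. Suppose that sets $I_e\subseteq[n]$ satisfy*
$$
\sum_{e:\,i\notin I_e}\psi_e(i)\le\delta\quad\text{for all }i,\qquad 2n\delta^2\le\eta .
$$
*Then, for all real numbers $u_e$,*
$$
\Big\|\sum_eu_e\psi_e\Big\|_{A^{-1}}\le\Big(\frac{2\sum_e|I_e|u_e^2}{w(h)+\eta}\Big)^{1/2}+\delta\sqrt{n/\eta}\,\max_e|u_e|.
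$$

*Proof.* Let $\tilde\psi_e=\psi_e1_{I_e}$. For $\xi\in\mathbb R^n$ define
$$
Q(\xi)=\sum_{e:\,I_e\ne\emptyset}\frac{(\xi^\top\tilde\psi_e)^2}{|I_e|}.
$$

Fix $s\le h$, and let $K_s$ be the Gaussian kernel matrix of width $s$. Let $\varphi_i$ be the square root of the density of $\mathcal N(x_i,\frac{s^2}2I)$. Then $\langle\varphi_i,\varphi_j\rangle^2=(K_s)_{ij}$. Hence the integral operator with kernel
$$
\Gamma(t,t')=\sum_i\xi_i\varphi_i(t)\varphi_i(t')
$$
satisfies $\|\Gamma\|_{\rm HS}^2=\xi^\top K_s\xi$.

Put $M_e'(t)=\mathbb EM_e(t+\sqrt{h^2-s^2/2}\,g)$. These functions form a partition of unity, and $\psi_e(i)=\int M_e'\varphi_i^2$. Let $\Gamma_e$ have kernel $\sqrt{M_e'(t)M_e'(t')}\,\Gamma(t,t')$. Since $\sum_eM'_e(t)M'_e(t')\le1$,
$$
\sum_e\|\Gamma_e\|_{\rm HS}^2\le\xi^\top K_s\xi .
$$

Obtain $\tilde\Gamma_e$ from $\Gamma_e$ by keeping only the terms with $i\in I_e$. It has rank at most $|I_e|$ and trace $\xi^\top\tilde\psi_e$. Therefore
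$$
(\xi^\top\tilde\psi_e)^2\le|I_e|\,\|\tilde\Gamma_e\|_{\rm HS}^2 .
$$
The discarded term with index $i$ has norm $|\xi_i|\psi_e(i)$, so $\sum_e\|\Gamma_e-\tilde\Gamma_e\|_{\rm HS}\le\delta\|\xi\|_1$. The triangle inequality now gives
$$
Q(\xi)\le2\xi^\top K_s\xi+2n\delta^2\|\xi\|^2 .
$$

Integrating over $s\le h$ against $\mu$ yields $w(h)Q(\xi)\le2\xi^\top K\xi+\eta\|\xi\|^2$. By Cauchy–Schwarz, we also have $Q(\xi)\le\sum_{e,i}\xi_i^2\psi_e(i)^2\le\|\xi\|^2$. Together,
$$
(w(h)+\eta)\,Q(\xi)\le2\xi^\top A\xi .
$$

Since $|\xi^\top\sum_eu_e\tilde\psi_e|^2\le Q(\xi)\sum_e|I_e|u_e^2$, maximizing over $\xi^\top A\xi\le1$ gives the first term of the claim. Every entry of $\sum_eu_e(\psi_e-\tilde\psi_e)$ is at most $\delta\max_e|u_e|$ in absolute value. With $A\succeq\eta I$, this gives the second term. ∎

The second lemma is the exponential-shift clustering of [14]. We include its proof.

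**Lemma B.** *For any pseudometric on $[n]$ and any $r>0$, there is a map $c:[n]\to[n]$ with $\varrho(i,c(i))=O(Lr)$ that takes $O(L)$ values on each ball of radius $r$. It can be found in $O(n^2)$ expected operations.*

*Proof.* Draw independent unit exponential variables $X_a$. Let $c(i)$ maximize the score $rX_a-\varrho(i,a)$ over $a$. Then $\varrho(i,c(i))\le r\max_aX_a$. If $\varrho(i,j)\le r$, the score of $c(j)$ at $i$ is within $2r$ of the best score at $i$.

Condition on which $t$ indices have the best scores at $i$, and on all other scores. By memorylessness, each of these $t$ scores independently exceeds the $(t+1)$-st by more than $2r$ with probability at least $e^{-2}$. So the probability that more than $t$ scores lie within $2r$ of the best is at most $(1-e^{-2})^t$.

A union bound gives both properties with probability at least $1/2$. They can be checked in $O(n^2)$ operations, and we repeat until they hold. ∎

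*Proof of Theorem 1.* Let $\mathrm{nn}(t)$ be the index of the data point nearest to $t$, with ties broken by index. If $\mathrm{nn}(x_i+hg)=j$, the component of $hg$ along $x_j-x_i$ is at least $\|x_j-x_i\|/2$. Hence
$$
\Pr\big(\|x_{\mathrm{nn}(x_i+hg)}-x_i\|>Rh\big)\le ne^{-R^2/8}. \tag{11}
$$
Put $\delta=2ne^{-R^2/8}$. For large $C_0$ we have $\delta\le\sqrt{\eta/n}\,/\,(6(H+1))$.

Given $f\in\mathbb R^n$, define $F_0=f$, $F_{H+1}=0$, and
$$
F_\ell(i)=\mathbb E f_{c_\ell(\mathrm{nn}(x_i+h_\ell g))},\qquad 1\le\ell\le H.
$$
For $1\le\ell\le H$, apply Lemma A with $h=h_\ell$ to the functions
$$
M_{ab}(t)=1\{c_\ell(\mathrm{nn}(t))=a\}\;\Pr\big(c_{\ell+1}(\mathrm{nn}(t+\sqrt3h_\ell g'))=b\big)
$$
and the sets $I_{ab}=\{i:a\in C_\ell(i),\ b\in C_{\ell+1}(i)\}$. The vector $h_\ell g+\sqrt3h_\ell g'$ has the law of $2h_\ell g$, so
$$
F_\ell-F_{\ell+1}=\sum_{a,b}(f_a-f_b)\psi_{ab}.
$$
By (5), a true distance at most $Rh_\ell$ gives a $\varrho$-distance at most $3Rh_\ell$. Thus (11), used at both scales, verifies the hypothesis of the lemma. We obtain
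$$
\|F_\ell-F_{\ell+1}\|_{A^{-1}}\le\sqrt{2E_\ell(f)}+2\delta\sqrt{n/\eta}\,\|f\|_\infty. \tag{12}
$$

Inequality (12) also holds for $\ell=0$. Indeed, (11) gives
$$
|f_i-F_1(i)|\le\max_{b\in C_1(i)}|f_i-f_b|+2\delta\|f\|_\infty,
$$
and $A^{-1}\preceq I/\eta$.

Now sum (12) over $\ell$. Since $|f_i|\le\sqrt{A_{ii}}\,\|f\|_{A^{-1}}\le\sqrt2\|f\|_{A^{-1}}$,
$$
\|f\|_{A^{-1}}\le\sum_{\ell=0}^H\sqrt{2E_\ell(f)}+\tfrac12\|f\|_{A^{-1}}.
$$
Rearranging and applying Cauchy–Schwarz gives $f^\top A^{-1}f\le f^\top Pf$.

It remains to bound the trace. By (8), there are $O(nL^3)$ squares in (9). For a square at level $1\le\ell<H$, (5) and (8) give $\|x_a-x_b\|=O(LRh_\ell)$. By (1) and (2),
$$
(e_a-e_b)^\top A(e_a-e_b)\le v(\|x_a-x_b\|)+2\eta=O(L^3\Lambda(\eta)\,w_\ell).
$$
The same bound holds at level $0$ because $v(h_1)\le\eta$. At level $H$ the corresponding quantity is $1+\eta\le2w_H$. So each square contributes $O(\Lambda(\eta)L^4)$ to $\operatorname{Tr}(PA)$. ∎

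The first consequence concerns a single machine.

**Corollary 2.** *Let $A=K+\eta I$ with $0<\eta\le1$, let $L=\log(3N/\eta)$, and let $0<\epsilon\le1/2$. Given $K$, the pairwise distances and the values $w(h_\ell)$, one can compute $\alpha$ with*
$$
\mathbb E\|\alpha-A^{-1}y\|_A^2\le\epsilon\,\|A^{-1}y\|_A^2
$$
*in $O(N^2\Lambda(\eta)L^7\log(1/\epsilon))$ expected arithmetic operations. For $\eta>1$, $O(N^2\log(1/\epsilon))$ operations suffice.*

*Proof.* Build $P$ from the true distances. If $\eta>1$, use $P=I/\eta$ instead, for which $\operatorname{Tr}(PA)\le2N$. Start at $\alpha=0$ and use randomized exact line search [17]: choose $e$ with probability proportional to $b_e^\top Ab_e$, and set
$$
\alpha\leftarrow\alpha+\frac{b_e^\top(y-A\alpha)}{b_e^\top Ab_e}\,b_e .
$$
A step reads at most two rows of $A$. With $r=y-A\alpha$, the squared error is $r^\top A^{-1}r$. Its expected decrease is $r^\top Pr/\operatorname{Tr}(PA)$, which is at least a fraction $1/\operatorname{Tr}(PA)$ of it. ∎

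### B. The Decentralized Algorithm

**Theorem 3.** *Under the assumptions of Section II-A, let $\Lambda=\Lambda(\lambda)$. With probability at least $0.9$, Algorithm 1 gives every node the same $\hat f$ satisfying (3), and each link carries*
$$
O\big(d_\lambda(\Lambda^2L^{16}+\Lambda L^8/\varepsilon)\big)
$$
*bits. The nodes need not know $d_\lambda$. For Matérn kernels with $\nu\le1$, the bound is $\tilde O(d_\lambda/\varepsilon)$.*

The local sample sizes and distributions play no role. We first show that the scores (6) overestimate the ridge leverage scores without a large total.

**Lemma C.** *Assume (5). Then $\tau_i\ge1/N$, and for each $i$ there is $\xi\in\mathbb R^N$ with*
$$
\|\xi\|^2+\sigma^{-2}\Big\|\phi(x_i)-\sum_j\xi_j\phi(x_j)\Big\|^2\le\tau_i. \tag{13}
$$
*With probability at least $0.99$, there are $O(\Lambda L^2d_\lambda)$ centers and $d_\lambda\le T=O(\Lambda L^3d_\lambda)$.*

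*Proof.* The first claim follows from $p_\ell\ge1/N$.

Suppose that $i$ joined $\mathcal C$ at scale $\ell$. If $p_\ell=1$, take $\xi=e_i$. Otherwise take $\xi=1_{\mathcal C}/|\mathcal C|$. The cluster has diameter at most $14Rh_\ell$ by (5), so (1) gives (13). If $i$ remains active, then $p_H<1$ and $p_H\ge v(1)/\sigma^2\ge1/(4\sigma^2)$, so $\xi=0$ works. The minimum of the left side of (13) is $[K(K+\sigma^2I)^{-1}]_{ii}$. Hence $T\ge d_\lambda$.

Let $U_\ell$ be the active set before scale $\ell$. We claim that
$$
|U_{\ell+1}|\,p_\ell=O(\Lambda Ld_\lambda). \tag{14}
$$
If $p_\ell=1$, the set $U_{\ell+1}$ is empty, so assume $p_\ell<1$. A point with more than $CL/p_\ell$ members of $U_\ell$ within distance $Rh_\ell$ stays active with probability at most $e^{-CL}$. By a union bound, we may assume that no such point does.

Restrict $\int_{s\le h_\ell}K_s\,d\mu(s)$ to $U_{\ell+1}$, and call the result $K'$. Its diagonal entries are $w(h_\ell)$. By (1), its row sums are at most
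$$
w(h_\ell)\big(CL/p_\ell+Ne^{-R^2/2}\big)=O(L\sigma^2).
$$
Since $K'$ is dominated by a principal submatrix of $K$,
$$
d_\lambda\ge\frac{\operatorname{Tr}K'}{\|K'\|+\sigma^2}\ge\frac{|U_{\ell+1}|\,w(h_\ell)}{O(L\sigma^2)}.
$$
Also $|U_{\ell+1}|\lambda/\sigma^2\le1$ and $d_\lambda\ge1/(1+\lambda)\ge1/2$. Now (2) gives (14).

Since $Np_1\le2$ and $p_{\ell+1}\le4p_\ell$, we get $\sum_\ell|U_\ell|p_\ell=O(\Lambda L^2d_\lambda)$. A Chernoff bound at each scale controls the number of centers, and summing (6) bounds $T$. ∎

The next lemma adapts row and column sampling for saddle-point problems [16]. The iterate stays additively split among the nodes, so each step reveals only one scalar.

**Lemma D.** *Let $V=\sum_jV_j\in\mathbb R^{n\times m}$, where node $j$ knows $V_j$. Suppose that $VV^\top\succeq I$ and $\|V\|_F^2\le F$. Let $F$ and $b$ be public, and suppose that $m$, $F$, $J$, $\|V_j\|$ and $\|b\|$ are at most $e^{O(L)}$. For any constant $c$, the nodes can compute $(VV^\top)^{-1}b$ within $e^{-cL}$, with probability at least $1-e^{-cL}$, using $O(L^2(m+LF))$ sums of $O(L)$-bit numbers.*

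*Proof.* The iteration $u\leftarrow(VV^\top+I)^{-1}(b+u)$ converges to $(VV^\top)^{-1}b$ with ratio at most $1/2$. Moreover, $(VV^\top+I)^{-1}$ is the upper left block of $(I+Y)^{-1}$, where
$$
Y=\begin{pmatrix}0&V\\-V^\top&0\end{pmatrix}=\sum_jY_j .
$$
So it suffices to solve $O(L)$ systems $(I+Y)u^*=b'$ of order $q=n+m\le2m$.

Conjugate $Y$ by a shared random rotation. With the required probability, all its columns then have squared norm at most $F'/q$, where $F'=CLF$. Let $\gamma=1/(100F')$. Node $j$ holds a vector $u^{(j)}$, initially zero, and $u=\sum_ju^{(j)}$.

In one step the nodes draw a shared uniform index $t$, compute $u_t$ by one sum, and update
$$
u^{(j)}\leftarrow(1-\gamma)u^{(j)}-\gamma qu_tY_je_t+\gamma b'/J .
$$
The vector $qu_tYe_t$ has mean $Yu$ and second moment at most $F'\|u\|^2$. Since $Y$ is skew-symmetric and $\|Y\|^2\le F'$, the new iterate $u^+$ satisfies
$$
\begin{aligned}
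\mathbb E\|u^+-u^*\|^2&\le\big((1-\gamma)^2+\gamma^2F'\big)\|u-u^*\|^2+\gamma^2F'\|u\|^2\\
&\le(1-\gamma)\|u-u^*\|^2+\tfrac{\gamma}{50}\|u^*\|^2 .
\end{aligned}
$$
After $\lceil4/\gamma\rceil$ steps the mean squared error is at most $\|u^*\|^2/25$. The nodes then compute $u$ and its residual with $2q$ sums, and restart on the residual. After $O(L)$ restarts, Markov's inequality gives the required accuracy.

Finally, consider rounding. The moment bounds show that all revealed numbers are at most $e^{O(L)}$ with the required probability. The update rule then gives the same bound for the shares. Round each summand to precision $e^{-C'L}$. There are $e^{O(L)}$ steps, and every recursion above is a contraction in norm or in mean square. By Minkowski's inequality, rounding adds at most $e^{O(L)-C'L}$ to the root mean squared error. A large constant $C'$ suffices. ∎

*Proof of Theorem 3.* Condition on (5) and the conclusions of Lemma C. The landmarks and the features are then independent. With probability at least $0.99$, the number of landmarks is $n=O(LT)$.

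We use the following bound [18]. The sample covariance $\hat\Xi$ of $D$ independent $\mathcal N(0,\Xi)$ vectors, where $\|\Xi\|\le1$, satisfies
$$
\mathbb E\|\hat\Xi-\Xi\|=O\big(\sqrt{\operatorname{Tr}\Xi/D}+\operatorname{Tr}\Xi/D\big).
$$
Let $A=K+\sigma^2I$ and $\hat A=ZZ^\top+\sigma^2I$, and let $K_S$ be the landmark kernel matrix. Apply the bound to $A^{-1/2}KA^{-1/2}$, and to the identity on the range of $K_S$. For large $C_2$, with probability at least $0.98$,
$$
\hat A\succeq A/2,\qquad \tfrac12K_S\preceq Z_SZ_S^\top\preceq\tfrac32K_S. \tag{15}
$$

*Feature error.* Let $\alpha=A^{-1}y$ and $r=(ZZ^\top-K)\alpha$. The fitted values differ by $Z\theta^*-K\alpha=\sigma^2\hat A^{-1}r$. By (15), the squared norm of this vector is at most $2\sigma^2r^\top A^{-1}r$. Gaussian fourth moments give
$$
\mathbb E\,rr^\top=\frac{(\alpha^\top K\alpha)K+K\alpha\alpha^\top K}{D}\preceq\frac{2\|f_\lambda\|^2}{D}K .
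$$
So $\mathbb E\,r^\top A^{-1}r\le2d_\lambda\|f_\lambda\|^2/D$. By Markov's inequality, outside a further event of probability $0.01$,
$$
\tfrac1N\|Z\theta^*-K\alpha\|^2\le\tfrac12\varepsilon\lambda\|f_\lambda\|^2. \tag{16}
$$

*Outer iteration.* The features are a Gaussian projection of $\mathcal H_k$. With probability at least $0.99$, this projection at most doubles the squared norms of the vectors $\phi(x_i)$ and of the $N$ residual vectors in (13). Using the same $\xi$ as in (13) then gives
$$
z(x_i)^\top G^{-1}z(x_i)=\min_\xi\big\{\|\xi\|^2+\sigma^{-2}\|z(x_i)-Z^\top\xi\|^2\big\}\le2\tau_i .
$$
The matrix $G^{-1/2}(G_S-G)G^{-1/2}$ is thus a sum of independent centered matrices whose norms and total variance are at most $2/(C_1L)$. By the matrix Bernstein inequality [19], with probability at least $0.99$,
$$
\tfrac12G\preceq G_S\preceq\tfrac32G .
$$
Step 4 therefore contracts the error in the $G$-norm by a factor $2/3$. Initially $\|\theta^*\|_G^2\le N$. After $O(L)$ updates, each computed within $e^{-cL}$ for a large $c$, we have $\|\theta-\theta^*\|_G^2\le N\zeta/2$. Together with (16), this proves (3).

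*Inner systems.* Since $\pi_i\ge1/N$, we have $\Sigma\succeq\lambda I$. Theorem 1 gives $P^{-1}\preceq K_S+\lambda I$. Hence, by (15),
$$
B\preceq\tfrac12(K_S+\Sigma)\preceq Z_SZ_S^\top+\Sigma,
$$
which means $VV^\top\succeq I$. From $2B\succeq P^{-1}$ and $2B\succeq\Sigma-\lambda I$ we also get
$$
\|V\|_F^2\le\tfrac32\operatorname{Tr}B^{-1}(K_S+\Sigma)\le3\operatorname{Tr}P(K_S+\lambda I)+3n=O(n\Lambda L^7).
$$
Moreover, $\|B^{-1}\|\le2\operatorname{Tr}P(K_S+\lambda I)/\lambda\le e^{O(L)}$. So Lemma D applies, with $m=D+n$ and $F=O(n\Lambda L^7)$.

*Total cost.* Step 4 sends $O(L^4(D+n\Lambda L^8))$ bits per link, which dominates the broadcasts. Substituting $n=O(\Lambda L^4d_\lambda)$ and $D=O(\Lambda L^4d_\lambda/\varepsilon)$ gives the stated bound. The failure probabilities add up to at most $0.1$. ∎

## IV. Lower Bounds

### A. Settings

We now consider two nodes with shared randomness and unrestricted interaction. Each node only has to output predictions $\hat y_i$ at its own points. The bounds therefore cover every choice of features, including node-specific ones.

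Let $\mathcal L^*=\mathcal L(f_\lambda)$. For smooth kernels we require only
$$
\frac1N\sum_i(\hat y_i-f_\lambda(x_i))^2\le\varepsilon_0\,\mathcal L^*. \tag{17}
$$
For labels $\pm1$ we have $\mathcal L^*\ge\lambda/2$. In that case (3), with $\varepsilon=\varepsilon_0/2$ and $\zeta=\varepsilon_0\lambda/4$, implies (17).

We use two published results.

1. *Correlation testing* [20]. Suppose two parties observe the two coordinates of arbitrarily many independent standard Gaussian pairs. Distinguishing correlation $0$ from correlation $\rho$, with success probability $0.8$, requires $\Omega(\rho^{-2})$ bits.
2. *Eigenvalue rigidity* [21]. Let $W$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent centered Gaussians of variance $(1+\delta_{ij})/(m+1)$. For each $a>0$, with probability tending to one, $\|W\|\le2+m^{-2/3+a}$, and the eigenvalue counting function is uniformly within $m^a$ of $m$ times the semicircle distribution function.

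### B. Results

**Proposition 4.** *For every kernel in Section II-A, attaining (3) with $\varepsilon=\zeta=10^{-3}$ and probability $0.9$ requires $\Omega(d_\lambda)$ bits in the worst case. For Matérn kernels, data of radius $O(\log N)$ suffice for this bound.*

*Proof.* Give both nodes the $n$ vertices of a regular simplex, large enough that the off-diagonal kernel values are $o(1/n)$. Take $\sigma^2=1$, zero labels at node 1, and uniformly random signs $y'$ at node 2. Then $d_\lambda=(2/3+o(1))n$ and $\|f_\lambda\|^2=(1/9+o(1))n$. The fitted values at either node are within $o(\sqrt n)$ of $y'/3$.

Under (3), the signs of node 1's predictions agree with $y'$ in all but $n/40$ positions, for large $n$. By Fano's inequality this requires $\Omega(n)$ bits. ∎

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for every $\delta\in(0,1/3)$ and all sufficiently large even $N$. Let $k$ be as in Section II-A, with $\Lambda(\eta)>N^5$. Then, for some $\lambda\in[\eta,1]$, any protocol attaining (17) with probability $0.9$ on all sets of $N$ points in the unit ball of $\mathbb R^N$, with labels $\pm1$, exchanges at least $N^{4/3-\delta}$ bits in the worst case.*

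A large $\Lambda$ means that the kernel is nearly linear at some scale. At that scale KRR can locate the spectral edge of a sum of two matrices, and the edge reveals their correlation. Spectral edges were used for query lower bounds in [22].

*Proof.* Put $m=N/2$, $\tau=m^{-2/3+\delta/4}$, $q=m\tau^{3/2}$ and $\rho=t\tau$, where $t$ is a large constant. Note that $q\to\infty$.

The parties hold matrices $X_1$ and $X_2$, each distributed as $W/\sqrt2$. Corresponding entries have correlation either $0$ or $\rho$. Let $E=2\sqrt{1+\rho}$ and $M=EI-X_1-X_2$. Each party knows $m$ rows of
$$
Q=\begin{pmatrix}I&X_1\\I&EI-X_2\end{pmatrix}
=\begin{pmatrix}I&0\\I&I\end{pmatrix}\begin{pmatrix}I&0\\0&M\end{pmatrix}\begin{pmatrix}I&X_1\\0&I\end{pmatrix}.
$$
All estimates below hold with probability tending to one. Since $\|X_1\|,\|X_2\|\le2$, the singular values $s_i$ of $Q$ are within absolute constant factors of those of $\operatorname{diag}(I,M)$.

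*The spectrum.* Let $u_i=2-\lambda_i(W)$. Rigidity gives
$$
u_i\ge-\tau,\qquad \#\{u_i\le\tau\}=\Omega(q),\qquad \#\{u_i\le r\}=O(mr^{3/2})\quad(r\ge\tau).
$$
Under correlation $\rho$, the eigenvalues of $M$ are distributed as $\sqrt{1+\rho}\,u_i$. Under independence, they are distributed as $u_i+E-2\ge u_i+0.8t\tau$. Summing over dyadic ranges, and using $m\tau^2=o(q)$ for the identity block, gives
$$
\sum_i\frac{\tau^2}{s_i^2+\tau^2}=\begin{cases}O(q)&\text{under correlation,}\\O(q/\sqrt t)&\text{under independence.}\end{cases} \tag{18}
$$
Under correlation, moreover, $\Omega(q)$ of the $s_i$ are $O(\tau)$.

*The data.* Choose $r$ with $v(r)+\eta\ge N^5(w(r)+\eta)$. Then $w(r)<1/2$, so $r<1$. Let $\kappa=\int_{s>r}s^{-2}d\mu(s)$. Since $v(r)\le2w(r)+\kappa r^2$,
$$
\tfrac12N^5(w(r)+\eta)\le\kappa r^2\le1 .
$$
Take as data points the rows of $hQ$, where $h^2=r^2N^{-5/2}$. They lie in the unit ball. Put $a=\kappa h^2$ and $\sigma^2=a\tau^2$. Then $\lambda=\sigma^2/N\in[\eta,1]$ for large $N$.

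At distance $l=O(h)$, the kernel differs from $1-\kappa l^2/2$ by at most
$$
w(r)+\kappa l^4/(8r^2)=O(aN^{-5/2}).
$$
Hence $K$ is the sum of $aQQ^\top$, a matrix of rank at most two, and a matrix of norm $O(aN^{-3/2})=o(\sigma^2)$.

Let $\Pi=\sigma^2(K+\sigma^2I)^{-1}$, so that $0\preceq\Pi\preceq I$. By eigenvalue interlacing and (18), there are absolute constants $c',C'>0$ such that:

- under correlation, $\operatorname{Tr}\Pi\le C'q$ and $\operatorname{Tr}\Pi^2\ge c'q$;
- under independence, $\operatorname{Tr}\Pi\le C'q/\sqrt t$.

*The test.* Use shared random signs as labels and run the protocol. The centralized residual is $\Pi y$, and $N\mathcal L^*=y^\top\Pi y$. Both $y^\top\Pi y$ and $\|\Pi y\|^2$ have variance $O(q)$, so they are within $o(q)$ of $\operatorname{Tr}\Pi$ and $\operatorname{Tr}\Pi^2$, respectively.

Choose $\varepsilon_0$ small and $t$ large. Then (17) gives $\|y-\hat y\|^2\ge c'q/4$ under correlation, and $\|y-\hat y\|^2\le c'q/16$ under independence. Each party announces whether its own part of this sum exceeds $c'q/10$. These two extra bits decide the correlation with probability $0.9-o(1)$. By [20], the protocol uses $\Omega(\rho^{-2})=\Omega(N^{4/3-\delta/2})$ bits. ∎

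**Corollary 6.** *Consider two nodes, inputs in the unit ball of arbitrary dimension, labels $\pm1$, $\lambda\le1$, and accuracy (17).*

1. *For a Matérn kernel, $d_\lambda\operatorname{polylog}(N/\lambda)$ bits always suffice if and only if $\nu\le1$.*
2. *For any kernel in Section II-A, $d_\lambda(N/\lambda)^{o(1)}$ bits always suffice if and only if $\Lambda(\eta)=\eta^{-o(1)}$ as $\eta\to0$.*

*Proof.* Sufficiency follows from Theorem 3. For necessity, suppose that $\Lambda(\eta)\ge\eta^{-c}$ along a sequence $\eta\to0$, as happens for $\nu>1$. Take $N$ to be the largest even integer below $\eta^{-c/5}$. In Theorem 5, $N/\lambda$ is then polynomial in $N$, and $d_\lambda\le N$. The required number of bits exceeds $d_\lambda$ by a factor of at least $N^{1/3-\delta}$. ∎

## V. Conclusion

For the Laplace kernel and Matérn kernels with $\nu\le1$, arbitrarily heterogeneous data can be fitted over a network with communication nearly linear in the effective dimension, in any input dimension. For smoother Matérn kernels and the Gaussian kernel, no choice of features achieves this. In our protocol the data dependence lies in the landmarks and a sparse graph, while the features themselves are shared. The same graph gives a centralized solver whose cost is nearly linear in the size of the kernel matrix.

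The results are theoretical. The logarithmic exponents are not optimized, the protocol uses many short rounds, and it treats Gaussian process samples as shared randomness. The signatures reveal approximate distances, so no privacy guarantee is claimed. We also do not claim that the exponent $4/3$ is optimal.
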